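\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\aic}{AIC}
\newcommand{\gaic}{\aic^{(\gamma)}}
\newcommand{\convas}{\xrightarrow{\mathrm{a.s.}}}
\let\hat\widehat
\let\tilde\widetilde

\title[Model selection by comparing neighbours]{Consistency of AIC-type criteria in the spiked Wigner model via neighbouring ranks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let
\[
  X = \sum_{i=1}^k \lambda_i u_i u_i^\top + \frac{\sigma}{\sqrt N}\, W
\]
be a spiked Wigner matrix with all $\lambda_i > \sigma$, and let $k$ be estimated by an AIC-type criterion that charges $\gamma$ per parameter. Mukherjee proved that the estimate is eventually at least $k$ if $\gamma \le 2$, eventually at most $k$ if $\gamma > 2$, and strongly consistent if $\gamma > 2$ and $\lambda_k$ exceeds an explicit threshold. We give a simpler proof. Freezing the noise level at its fitted value and comparing the selected rank with its two neighbours shows that the criterion cuts the spectrum at a level which tends to $\sqrt{2\gamma}\,\sigma$. The same few lines cover known and unknown $\sigma$. The comparison also handles any number of candidate ranks, with Wigner's semi-circle law in place of the eigenvalue rigidity used before.
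\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The criteria of Akaike \cite{Aka73} and Schwarz \cite{Sch78} choose a model by weighing its likelihood against its dimension. When the dimension of the data is large, the right weight is determined by random matrix theory. For the spiked covariance model, Bai, Choi and Fujikoshi \cite{BCF18} found the spike strength at which AIC becomes consistent, and modified penalties were studied in \cite{CMC20, HZGZ20}.

Mukherjee \cite{Muk23} treated the spiked Wigner model. The main theorem there (Theorem~1 of \cite{Muk23}, and of this article) describes the rank $\hat k_\gamma$ selected when the penalty factor $2$ of AIC is replaced by $\gamma$. Its proof computes the limiting gap between the score of the true model and that of every competitor. This is short when the noise level $\sigma$ is known and the number $q$ of candidates is bounded. For unknown $\sigma$ the scores are logarithmic and have to be linearised first; the details are omitted in \cite{Muk23}. For unbounded $q$, a further argument is sketched for known $\sigma$. It assumes eigenvalue rigidity, distinguishes competitors by their order of growth, and finds the sign of a function of the semi-circle quantiles by studying its first two derivatives.

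In this article, we start from the \emph{selected} model and compute no score gaps in the limit. We use only that $m = \hat k_\gamma$ does at least as well as $m-1$ and $m+1$, when all three are scored at the noise level $s$ of model $m$. For the ordered eigenvalues $\ell_i$ of $X$, this gives, boundary cases aside,
\[
  \ell_{m+1} \;\le\; s\sqrt{2\gamma(1 - m/N)} \;\le\; \ell_m .
\]
For bounded $q$ the middle term tends to $\sqrt{2\gamma}\,\sigma$, and all parts of the theorem follow. There is no separate case of unknown $\sigma$, and no logarithm is expanded. For unbounded $q$ the same inequality is combined with one elementary fact: the standard semi-circle density $\varrho(x)$ and the function $x^2\varrho(x)$ are both at most $1/2$. This replaces the rigidity assumption, the case distinction and the analysis of quantiles, and it too covers unknown $\sigma$.

Reading a rank penalty as a spectral threshold is a known idea. Bunea, She and Wegkamp \cite[Proposition~1]{BSW11} showed that least squares with a penalty linear in the rank counts the singular values above a fixed level. Bing and Wegkamp \cite[Theorem~3]{BW19} obtained a count with a data-dependent level for a ratio criterion with unknown variance, by proving that their criterion is unimodal. Nadler \cite{Nad10} compared adjacent AIC scores to relate overestimation to the largest noise eigenvalue in the covariance model. The closed forms of \cite{BSW11, BW19} do not apply to our criterion, whose penalty is concave in the rank, and we need neither a closed form nor unimodality. Freezing the noise level at a joint minimiser is also a familiar device, for instance from the scaled lasso \cite{SZ12}.

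Section~\ref{sec:set-up} describes the model and the criterion and states the results. Section~\ref{sec:conc} reviews what the argument uses. The proofs are in Appendix~\ref{sec:proofs}; the main theorem needs only Section~\ref{sec:main-proof}.

\section{Set-up and main results}\label{sec:set-up}

\subsection{The spiked Wigner model}
Let $W$ be the $N \times N$ corner of an infinite real symmetric array whose entries on and above the diagonal are independent. Those above the diagonal share a centred law of variance $1$, and those on it share a centred law of finite variance. We observe
\[
  X = A + \frac{\sigma}{\sqrt N}\, W, \qquad A = \sum_{i=1}^k \lambda_i u_i u_i^\top,
\]
where the $u_i$ are orthonormal, and $k$ and $\lambda_1 \ge \cdots \ge \lambda_k > \sigma > 0$ do not depend on $N$. Gaussian entries with diagonal variance $2$ give the spiked GOE model. Write $\ell_1 \ge \cdots \ge \ell_N$ for the eigenvalues of $X$, and $x^+ = \max\{x, 0\}$. The candidate ranks are $0, \ldots, q-1$, and they include the true one: $k < q \le N$.

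\begin{assumption}\label{a:q}
The number $q$ stays bounded as $N \to \infty$.
\end{assumption}

\subsection{Random matrix theoretic results}
The function $\psi_\sigma(x) = x + \sigma^2/x$ is an increasing bijection from $[\sigma, \infty)$ to $[2\sigma, \infty)$. As in \cite{Muk23}, the Baik--Ben Arous--P\'ech\'e (BBP) transition is a hypothesis of the theorem. See \cite{CDF09} for conditions under which it holds.

\begin{assumption}\label{a:bbp}
Almost surely, $\ell_i \to \psi_\sigma(\lambda_i)$ for $i \le k$, and $\ell_i \to 2\sigma$ for each fixed $i > k$.
\end{assumption}

For unknown $\sigma$ we use, as does \cite{Muk23}, the limit
\begin{equation}\label{eq:frob}
  N^{-1}\|X\|_F^2 \convas \sigma^2 .
\end{equation}
It follows from the triangle inequality, since $\|A\|_F$ is constant and $\|W\|_F^2/N^2 \convas 1$ by the strong law of large numbers.

Only for unbounded $q$ do we use the semi-circle law: almost surely,
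\begin{equation}\label{eq:sc}
  \frac1N \sum_{i=1}^N \delta_{\ell_i/\sigma} \to \varrho(x)\,dx \quad \text{weakly}, \qquad \varrho(x) = \frac{1}{2\pi}\sqrt{(4 - x^2)^+}.
\end{equation}
For $A = 0$ this is Wigner's theorem \cite[Theorem~2.5]{BS10}, and adding a matrix of rank $k$ moves the empirical distribution function by at most $k/N$ \cite[Theorem~A.43]{BS10}.

The model enters the proofs of our theorems only through Assumption~\ref{a:bbp}, \eqref{eq:frob} and \eqref{eq:sc}. They therefore apply to any sequence of random symmetric matrices with these properties, nested or not.

\subsection{The AIC-type scores}
In the spiked GOE model with signal $B$ and noise level $s$, minus twice the log-likelihood is, up to a constant,
\[
  \frac{N(N+1)}{2}\log s^2 + \frac{N}{2s^2}\|X - B\|_F^2 .
\]
Over positive semi-definite $B$ of rank at most $j$, the least value of $\|X - B\|_F^2$ and the number of free parameters are, respectively,
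\[
  R_j = \|X\|_F^2 - \sum_{i \le j} (\ell_i^+)^2 \qquad \text{and} \qquad d_j = Nj - \frac{j(j-1)}{2}.
\]
Put
\[
  F(j, s) = \frac{N(N+1)}{2}\log s^2 + \frac{N R_j}{2s^2} + \gamma d_j, \qquad \gamma \ge 0.
\]
Up to terms that do not depend on $j$, the scores of \cite{Muk23} are
\begin{equation}\label{eq:score}
  \gaic_j =
  \begin{cases}
    F(j, \sigma) & \text{if $\sigma$ is known},\\
    \min_{s > 0} F(j, s) = F(j, \hat\sigma_j) & \text{if $\sigma$ is unknown},
  \end{cases}
\end{equation}
where $\hat\sigma_j^2 = R_j/(N+1)$. The second line presumes $R_j > 0$; we shall see that almost surely this holds for all $j < q$ once $N$ is large. Let $\hat k_\gamma$ be any minimiser of $\gaic_j$ over $0 \le j < q$. Ties may be broken arbitrarily.

\subsection{Results on the selected rank}
For $\gamma > 2$, let $\lambda_\gamma = \psi_\sigma^{-1}(\sqrt{2\gamma}\,\sigma)$. Conditions on $\lambda_k$ are void if $k = 0$.

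\begin{theorem}[Mukherjee \cite{Muk23}]\label{thm:main}
Under Assumptions~\ref{a:q} and~\ref{a:bbp}, the following hold almost surely, for known and for unknown $\sigma$.
\begin{enumerate}
  \item[(a)] If $\gamma \le 2$, then $\liminf_{N\to\infty} \hat k_\gamma \ge k$.
  \item[(b)] If $\gamma > 2$, then $\limsup_{N\to\infty} \hat k_\gamma \le k$.
  \item[(c)] If $\gamma > 2$ and $\lambda_k > \lambda_\gamma$, then $\liminf_{N\to\infty} \hat k_\gamma \ge k$.
\end{enumerate}
In particular, $\hat k_\gamma \convas k$ when $\gamma > 2$ and $\lambda_k > \lambda_\gamma$.
\end{theorem}

The proof in fact identifies the limit of $\hat k_\gamma$, and so shows that $\lambda_\gamma$ cannot be lowered.

\begin{corollary}\label{cor:limit}
Let $q$ be fixed and let Assumption~\ref{a:bbp} hold. If $\gamma < 2$, then $\hat k_\gamma \convas q - 1$. If $\gamma > 2$ and no spike equals $\lambda_\gamma$, then $\hat k_\gamma \convas \#\{i : \lambda_i > \lambda_\gamma\}$.
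\end{corollary}

In \cite[Remark~5]{Muk23}, the bound on $q$ is traded for a rigidity hypothesis that strengthens Assumption~\ref{a:bbp}. It can simply be dropped.

\begin{theorem}\label{thm:all}
Under Assumption~\ref{a:bbp}, the conclusions of Theorem~\ref{thm:main} hold for every sequence $q = q_N$ with $k < q_N \le N$, for known and for unknown $\sigma$.
\end{theorem}

\begin{remark}\label{rem:plus}
The likelihood in \cite{Muk23} is maximised over positive semi-definite matrices, as here, but the scores are then displayed with $\tilde R_j = \sum_{i > j}\ell_i^2$ in place of $R_j$. The two agree unless $\ell_j < 0$, so for bounded $q$ the distinction disappears for large $N$. For known $\sigma$, Theorem~\ref{thm:all} holds with either formula. For unknown $\sigma$ and $q = N$, the positive parts must be kept. We check these last two statements in Section~\ref{sec:plus}.
\end{remark}

\section{Discussion}\label{sec:conc}
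The argument makes plain which information is needed where. For known $\sigma$, Theorem~\ref{thm:main} uses the limits of just two eigenvalues, $\ell_k$ and $\ell_{k+1}$. Estimating $\sigma$ adds \eqref{eq:frob} and the boundedness of $\ell_1$. Searching over all ranks adds the global law \eqref{eq:sc}, with no rate of convergence. We have not revisited the other results of \cite{Muk23}, on penalty factors tending to $2$, soft minimisation and block models. Lemma~\ref{lem:cut} below may be useful for such questions, since it holds for each $N$ and involves no probability.

\appendix
\section{Proofs}\label{sec:proofs}
We fix an outcome for which the almost sure limits of Section~\ref{sec:set-up} hold, so everything below is deterministic. Write $m = \hat k_\gamma$. Let $s = \sigma$ if $\sigma$ is known and $s = \hat\sigma_m$ if it is not, and put
\[
  \tau = s\sqrt{2\gamma(1 - m/N)}.
\]

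\subsection{Proofs for boundedly many candidates}\label{sec:main-proof}

\begin{lemma}\label{lem:cut}
If $m < q - 1$, then $\ell_{m+1} \le \tau$. If $m > 0$, then $\tau \le \ell_m^+$.
\end{lemma}

\begin{proof}
In both cases of \eqref{eq:score},
\[
  F(m, s) = \gaic_m \le \gaic_j \le F(j, s) \qquad (0 \le j < q).
\]
Hence the increment
\[
  F(j, s) - F(j-1, s) = \gamma(N - j + 1) - \frac{N(\ell_j^+)^2}{2s^2}
\]
is non-negative at $j = m+1$ if $m < q-1$, and non-positive at $j = m$ if $m > 0$. The first statement reads $(\ell_{m+1}^+)^2 \le \tau^2$, and the second reads $(\ell_m^+)^2 \ge \tau^2 + 2\gamma s^2/N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $j < q$ we have $0 \le \|X\|_F^2 - R_j \le q\ell_1^2 = O(1)$. By \eqref{eq:frob}, all these $R_j$ are eventually positive and $s \to \sigma$. Thus $\tau \to \sqrt{2\gamma}\,\sigma$.

If $m < k$ for infinitely many $N$, then $\ell_k \le \ell_{m+1} \le \tau$ for those $N$, so $\psi_\sigma(\lambda_k) \le \sqrt{2\gamma}\,\sigma$. As $\psi_\sigma(\lambda_k) > 2\sigma$, this forces $\gamma > 2$ and $\lambda_k \le \lambda_\gamma$, which proves (a) and (c).

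If $m > k$ for infinitely many $N$, then $\tau \le \ell_m^+ \le \ell_{k+1}^+$ for those $N$, so $\sqrt{2\gamma}\,\sigma \le 2\sigma$. This forces $\gamma \le 2$, which proves (b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:limit}]
Let $1 \le i < q$. By Lemma~\ref{lem:cut}, $m < i$ implies $\ell_i \le \tau$, and $m \ge i$ implies $\ell_i^+ \ge \tau$. So eventually $m \ge i$ if $\lim \ell_i > \sqrt{2\gamma}\,\sigma$, and $m < i$ if $\lim \ell_i < \sqrt{2\gamma}\,\sigma$. Now insert the limits from Assumption~\ref{a:bbp}.
\end{proof}

\subsection{Proof for arbitrarily many candidates}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Rescale so that $\sigma = 1$. By \eqref{eq:sc}, $X$ eventually has a negative eigenvalue, and then all $R_j$ are positive. A minimiser $m < k$ is also a minimiser over $\{0, \ldots, k\}$, so (a) and (c) follow from Theorem~\ref{thm:main} with $q = k+1$.

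For (b), let $\gamma > 2$ and suppose that $m > k$ along a subsequence. Lemma~\ref{lem:cut} gives $0 < \tau \le \ell_m \le \ell_{k+1} \to 2$. Pass to a further subsequence on which $\ell_m \to t \in [0, 2]$, and put $b = \max\{t, 1\}/2$.

For $p \in \{0, 2\}$, the function $x^p\varrho(x)$ is an even probability density bounded by $1/2$. Indeed, $\varrho \le 1/\pi$, and $(2\pi x^2\varrho(x))^2 = x^4(4 - x^2) \le 256/27 < \pi^2$ on $[-2, 2]$, by the AM--GM inequality for $x^2/2$, $x^2/2$ and $4 - x^2$. Therefore
\[
  \limsup \frac1N \sum_{i \le m} \ell_i^p \;\le\; \int_t^2 x^p\varrho(x)\,dx \;\le\; \min\Big\{\frac{2-t}{2}, \frac12\Big\} = 1 - b .
\]
To see the first inequality, fix $C > \lim \ell_1$ and $\varepsilon > 0$. Eventually $\ell_1, \ldots, \ell_m$ lie in $[t - \varepsilon, C]$; apply \eqref{eq:sc} to the bounded, almost everywhere continuous function $x^p\mathbf{1}_{[t-\varepsilon, C]}(x) \ge 0$, and let $\varepsilon \downarrow 0$.

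The case $p = 0$ gives $\liminf (1 - m/N) \ge b$. The case $p = 2$ and \eqref{eq:frob} give $\liminf s^2 \ge b$, which is trivial for known $\sigma$ as $b \le 1$. Hence
\[
  t \;\ge\; \liminf \tau \;\ge\; \sqrt{2\gamma}\, b \;>\; 2b \;\ge\; t,
\]
a contradiction.
\end{proof}

\subsection{Details for Remark~\ref{rem:plus}}\label{sec:plus}
Let $\sigma$ be known, and use $\tilde R_j$ in place of $R_j$. Parts (a) and (c) reduce to $q = k+1$ as above. For (b), let $\gamma > 2$. By \eqref{eq:sc}, every $j$ with $\ell_j < 0$ is at least $(\frac12 - o(1))N$, so its penalty is at least $(\frac38 - o(1))\gamma N^2$. With either formula, passing from rank $0$ to rank $j$ lowers the residual term by at most $N\|X\|_F^2/(2\sigma^2) = (\frac12 + o(1))N^2$. Since $\frac38\gamma > \frac12$, all such $j$ eventually score worse than $0$. The two criteria agree at all other $j$, so they have the same minimisers.

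Now let $\sigma$ be unknown and $q = N$, and take GOE noise. Then $\|X\|_{\mathrm{op}}$ is almost surely bounded, so $\tilde R_{N-1} = \ell_N^2 = O(1)$, whereas $\tilde R_k \sim \sigma^2 N$. With $\tilde R_j$ in place of $R_j$, the score of $N-1$ minus the score of $k$ is thus at most $-\frac12 N^2\log N + O(N^2)$. Whatever the value of $\gamma$, the true rank is eventually never selected.

\end{document}
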